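\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The size effect on the limit load in strain-gradient plasticity:\\ a two-thirds law with an Airy constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask by how much the limit load of a clamped body in dissipative strain-gradient plasticity exceeds the classical one when the material length $\ell$ is small. We show that the static and kinematic limit loads coincide, although the inf-sup condition for the pressure fails, and that on any Lipschitz domain the excess is $O(\ell^\beta)$ for every $\beta<2/3$. We then derive a majorant and a minorant of the coefficient of $\ell^{2/3}$. Both involve only solutions of the classical problem and the first zero of the Airy function. The exact coefficient is found for every smooth body of revolution under a twisting load of one sign, and for an open set of loads without symmetry on a disc. Other yield functions produce every exponent in $[1/2,1)$.
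\end{abstract}

\section{Introduction}

The subject of this paper is the behaviour, as $\ell\to0$, of the value
\begin{equation}
\zeta_\ell^*:=\inf_{\substack{v\in W^{2,2}_0(\Omega;\R^d)\\ \dv v=0,\ L(v)=1}}\ \int_\Omega\sqrt{|\eps(v)|^2+\ell^2|\nabla\eps(v)|^2}\,dx,\qquad L(v):=\int_\Omega F\cdot v\,dx,
\label{zeta}
\end{equation}
where $\Omega\subset\R^d$, $d=2,3$, is a bounded domain, $\eps(v)$ is the symmetric gradient of $v$, and $F$ is a volume force. This is the kinematic limit load of a clamped body in dissipative strain-gradient plasticity \cite{GA05}, as formulated by Sysala, Haslinger, Reddy and Repin \cite[Section 7.3]{SHRR}. For $\ell=0$ it is the classical von Mises limit load. The difference $\zeta^*_\ell-\zeta^*_0$ is the \emph{size effect}: it measures how much stronger a small body is than a large one of the same shape. Our goal is to find its order and its leading coefficient.

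Limit analysis with gradient terms was studied for a related model in \cite{FW09,Po10}. Convergence of quasistatic evolutions to perfect plasticity as the material lengths vanish was proved in \cite{GL08}, without a rate. Bounds and numerical values of the elastic threshold at fixed $\ell$, including those for a twisted rod, are given in \cite{RS20}. The closest result known to us is due to Chiricotto, Giacomelli and Tomassetti \cite{CGT16}. They computed the yield stress of a strip in simple shear. That problem is one-dimensional, the stress is constant, and the correction is of order $\ell^2$. We are not aware of earlier work on the asymptotics of \eqref{zeta}.

A formal expansion of the square root also suggests the order $\ell^2$. We shall see that this is wrong for every smooth body under an arbitrary linear force field that can cause collapse. There are three difficulties. First, classical collapse mechanisms may slip along interior surfaces and along the wall $\partial\Omega$, so the formal correction is infinite. Second, their smoothing must preserve incompressibility, and Korn's inequality is not available in $L^1$. Third, the equality of $\zeta_\ell^*$ and the static limit load $\lambda^*_\ell$ was left open in \cite{SHRR}, and the inf-sup condition proposed there for this purpose does not hold.

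The correct order is easy to guess. Spreading the slip over a layer of width $w$ costs $\ell^2/w^2$ through the gradient term. At the wall the layer can spread to one side only, which costs a further amount proportional to $w$. The two costs balance at $w=\ell^{2/3}$. For twisted bodies of revolution we prove that
\begin{equation}
\frac{\lambda^*_\ell}{\lambda^*_0}=1+\kappa\,Q\,\ell^{2/3}+o(\ell^{2/3}),\qquad \kappa:=2^{1/3}|z_1|=2.9458\ldots,
\label{law}
\end{equation}
where $z_1$ is the first zero of the Airy function $\mathrm{Ai}$. The number $Q$ is an explicit integral, involving the load and the curvature, over the part of the wall where the classical mechanism slips. The majorant and the minorant behind \eqref{law} require no symmetry.

Several of our tools are classical. The substitution $\rho=\chi^2$ in the Fisher information $\int|\nabla\rho|^2/\rho$ and the use of a Riccati equation to bound an eigenvalue are standard for Schr\"odinger operators. The reduction of scalar limit analysis to a problem for sets goes back to \cite{MM65}. Treating torsion in a space of higher dimension is an old device in elasticity \cite{We53}.

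Section \ref{sec_results} contains the setting and the main theorems. The duality relation and the general rates are proved in Section \ref{sec_rate}. The majorant and the minorant are derived in Sections \ref{sec_major} and \ref{sec_minor}, and \eqref{law} is proved in Section \ref{sec_torsion}. Section \ref{sec_general} treats other yield functions, and Section \ref{sec_examples} gives examples.

\section{The static and kinematic problems and the main results}
\label{sec_results}

The following assumptions hold throughout:
\begin{itemize}
\item[(A1)] $\Omega$ is a bounded Lipschitz domain whose whole boundary is clamped and microhard, and the yield stress is one ($\Gamma_0=\Gamma_H=\partial\Omega$ and $\gamma=1$ in the notation of \cite{SHRR});
\item[(A2)] $F\in L^\infty(\Omega;\R^d)$, and $L$ does not vanish identically on $\cV:=\{v\in C_c^\infty(\Omega;\R^d)\ |\ \dv v=0\}$.
\end{itemize}
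For $\ell>0$ let $Y:=W_0^{2,2}(\Omega;\R^d)$. Let $P$ be the set of $L^2$-triples $(p,\pi,\Pi)$ with $|\pi|^2+\ell^{-2}|\Pi|^2\le1$ a.e. Here $p$ is a scalar, and the tensors $\pi$ and $\Pi$, of orders two and three, are symmetric and deviatoric in their first two indices. Set
\[
a((p,\pi,\Pi),v):=\int_\Omega[\,p\dv v+\pi:\eps(v)+\Pi\circ\nabla\eps(v)]\,dx,\qquad
\lambda_\ell^*:=\sup_{(p,\pi,\Pi)\in P}\ \inf_{\substack{v\in Y\\ L(v)=1}}a((p,\pi,\Pi),v),
\]
where $\circ$ is the full contraction. Interchanging sup and inf gives \eqref{zeta}, so $\lambda^*_\ell\le\zeta^*_\ell<+\infty$. In the classical case $\lambda_0^*=\zeta_0^*>0$, see \cite[Section 7.1]{SHRR} and \cite{T85}. A \emph{limit stress} is a symmetric field $\sigma\in L^2$ whose deviator satisfies $|\sigma^D|\le1$ and for which $\dv\sigma+\lambda_0^*F=0$ in $\Omega$.

Let $\cU$ consist of the fields $u\in BD(\R^d)$ that vanish outside $\Omega$ and satisfy $\dv u=0$ in $\R^d$. We write $Eu$ for the strain measure of $u$. Let $\cJ_\ell(u)$ be the total variation of $(Eu,\ell\,DEu)$ on $\R^d$, or $+\infty$ if this pair is not a measure. On $\cV$ this is the integral in \eqref{zeta}. Define
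\[
\cE(u):=\cJ_0(u)-\lambda_0^*L(u),\qquad \cM:=\{u\in\cU\ |\ L(u)=1,\ \cE(u)=0\}.
\]
By Lemma \ref{lem_density} below, $\cE\ge0$ on $\cU$. By compactness in $BD$, the set $\cM$ of \emph{classical mechanisms} is not empty. Let $\nu$ be the outward normal. The inner trace of $u\in\cU$ is tangential, so the restriction of $|Eu|$ to $\partial\Omega$ has the density
\[
m_u:=|u|/\sqrt2 .
\]

\begin{theorem}\label{thm_rate}
Let (A1)--(A2) hold. Then $\lambda^*_\ell=\zeta^*_\ell$ for every $\ell>0$. Moreover, for small $\ell$:
\begin{itemize}
\item[(i)] $0\le\lambda^*_\ell-\lambda^*_0\le C_\beta\ell^\beta$ for every $\beta<2/3$;
\item[(ii)] $\beta=2/3$ is allowed if $\Omega$ is star-shaped with respect to a ball and $F$ is Lipschitz continuous;
\item[(iii)] $\lambda^*_\ell-\lambda^*_0\ge c\,\ell$ with $c>0$ if $\partial\Omega$ is smooth and $F$ is positively homogeneous of degree $k\ge0$.
\end{itemize}
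\end{theorem}

\begin{remark}
The first assertion cannot be obtained from an inf-sup condition for the pressure, even after the constants are factored out. If $(p_j)$ is an $L^2$-orthonormal sequence of functions with zero mean, then
$\sup_{v\in Y}\int_\Omega p_j\dv v\,dx/\|v\|_Y\le C\|p_j\|_{W^{-1,2}}\to0$.
\end{remark}

For the remaining results we assume that
\begin{itemize}
\item[(B)] $\partial\Omega$ is of class $C^\infty$.
\end{itemize}
Let $n$ be the signed distance to $\partial\Omega$, positive in $\Omega$. Functions on $\partial\Omega$ are extended as constants along the normals. The Piola transform $\Phi^\sharp u:=\det(\nabla\Phi)(\nabla\Phi)^{-1}u\circ\Phi$ by a diffeomorphism $\Phi$ maps divergence-free fields to divergence-free fields. The next two theorems are the kinematic and the static theorem for the size effect.

\begin{theorem}\label{thm_major}
Let (A1)--(A2) and (B) hold. Let $F\in W^{1,q}(\Omega;\R^d)$ and $u\in\cM\cap BV\cap L^{q'}$ for some $1\le q<\infty$, where $1/q+1/q'=1$. Let $Z\in C_c^\infty(\R^d;\R^d)$ satisfy $\theta:=Z\cdot\nu>0$ on $\partial\Omega$. Then the limit $\cE'(u;Z):=\lim_{t\searrow0}t^{-1}\cE((\id+tZ)^\sharp u)$ exists, and
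\begin{equation}
\limsup_{\ell\to0}\frac{\lambda^*_\ell-\lambda^*_0}{\ell^{2/3}}\le\kappa\,\cE'(u;Z)^{2/3}\Big(\int_{\partial\Omega}\theta^{-2}m_u\,dS\Big)^{1/3}.
\label{major}
\end{equation}
\end{theorem}

In particular, if such a mechanism does not slip along the wall, then the size effect is $o(\ell^{2/3})$, whatever its interior slip surfaces are.

\begin{theorem}\label{thm_minor}
Let (A1)--(A2) and (B) hold, let $\sigma$ be a limit stress, and let $0\le g\in C(\partial\Omega)$. Suppose that
\[
|(\sigma-T)^D|\le1-gn+o(n)\quad\mbox{uniformly as }n\searrow0,
\]
where $T$ is a symmetric $C^1$ tensor field, defined for small $n>0$, with $T\nabla n=0$ and $|\dv T|\le Cn^\alpha$ for some $\alpha>0$. Then
\begin{equation}
\liminf_{\ell\to0}\frac{\lambda^*_\ell-\lambda^*_0}{\ell^{2/3}}\ge\kappa\inf_{u\in\cM}\int_{\partial\Omega}g^{2/3}m_u\,dS.
\label{minor}
\end{equation}
\end{theorem}

One may take $T=0$. The field $T$ is included to admit tangential stresses that behave like $\sqrt n$, as in Prandtl's solution for a layer between rough plates.

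The last theorem assumes neither regularity nor uniqueness of the classical solution. Let $(r,\varphi)$ be polar coordinates in the $(x_1,x_2)$-plane, and call an object axisymmetric if it is invariant under rotations of this plane. We assume:
\begin{itemize}
\item[(C)] $\Omega$ is axisymmetric and $F=f\mathbf e_\varphi$, where $f\ge0$ is axisymmetric and Lipschitz continuous.
\end{itemize}
For example, $f=r$ gives the inertial force in a container with constant angular acceleration. Let $\mathcal C$ be the family of nonempty open axisymmetric sets $A\subset\Omega$ with $C^1$ boundary such that
\[
\int_{\partial A}r\,dS=\sqrt2\,\lambda_0^*\int_Arf\,dx.
\]
These are the parts of the body whose rigid rotation is a classical mechanism. Let $H$ be the sum of the principal curvatures of $\partial\Omega$, positive for a ball, and let $\nu_r:=\nu\cdot\mathbf e_r$.

\begin{theorem}\label{thm_torsion}
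Let (A1)--(A2), (B) and (C) hold. Then $\mathcal C\ne\emptyset$ and \eqref{law} holds with
\begin{equation}
Q=\inf_{A\in\mathcal C}\frac{\int_{\partial A\cap\partial\Omega}g^{2/3}\,r\,dS}{\int_{\partial A}r\,dS},\qquad g:=\Big(\sqrt2\,\lambda_0^*f-H-\frac{\nu_r}{r}\Big)_+ .
\label{Q}
\end{equation}
If $f$ is positively homogeneous of degree $k\ge0$, then $Q>0$.
\end{theorem}

\section{The proof of Theorem \ref{thm_rate}}
\label{sec_rate}

We use the Bogovski\u\i\ operator $\cB$ of $\Omega$ \cite[Section III.3]{Ga11}. It is a linear right inverse of the divergence on functions with zero mean. It maps $C_c^\infty$ to $C_c^\infty$ and is bounded from $W_0^{j,q}$ to $W_0^{j+1,q}$ for $j\ge0$ and $1<q<\infty$.

If $\rho=\chi^2$ and $\partial$ is a gradient or any vector of directional derivatives, then
\begin{equation}
\sqrt{\rho^2+\delta|\partial\rho|^2}\le\rho+2\delta|\partial\chi|^2\qquad\forall\delta>0.
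\label{fisher}
\end{equation}
Let $\chi\in C_c^\infty(\R^d)$, $\int\rho=1$ and $\rho_w:=w^{-d}\rho(\cdot/w)$. For a tensor-valued measure $\mu$, the triangle inequality and \eqref{fisher} give
\begin{equation}
\int|(\rho_w*\mu,\ \ell\,\nabla\rho_w*\mu)|\,dx\le(1+C\ell^2/w^2)\,|\mu|(\R^d).
\label{kernel}
\end{equation}

Since $\Omega$ is Lipschitz, there are a finite smooth partition of unity $(\varphi_i)$ near $\overline\Omega$ and kernels $\rho^i$ of this form such that $(\overline\Omega\cap\mathrm{supp}\,\varphi_i)+\mathrm{supp}\,\rho^i_w\subset\Omega$ for small $w$. For $u\in\cU$ set
\[
R_w:=\sum_i\rho^i_w*(\nabla\varphi_i\odot u),\qquad v_w:=\sum_i\rho^i_w*(\varphi_iu)-\cB\tr R_w,
\]
where $\odot$ is the symmetrized tensor product. Then $v_w\in\cV$ and
\begin{equation}
\eps(v_w)=\sum_i\rho^i_w*(\varphi_iEu)+R_w-\eps(\cB\tr R_w).
\label{vw}
\end{equation}

\begin{lemma}\label{lem_density}
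Let $\ell\ge0$ and $u\in\cU$. Then $v_w\to u$ in $L^1$ and $\limsup_{w\to0}\cJ_\ell(v_w)\le\cJ_\ell(u)$. Consequently, $\zeta^*_\ell L(u)\le\cJ_\ell(u)$, and the infimum in \eqref{zeta} may be taken over $\cV$.
\end{lemma}

\begin{proof}
Let $q=d/(d-1)$. We have $u\in L^q$ \cite{T85} and $\sum_i\nabla\varphi_i=0$ near $\overline\Omega$. Hence $R_w\to0$ and $v_w\to u$ in $L^q$, and \eqref{vw} proves the claim for $\ell=0$.

Let $\ell>0$ and $\cJ_\ell(u)<+\infty$. Then $Eu\in BV\subset L^q$, so $u\in W^{1,q}(\R^d)$ by Korn's inequality, and $R_w\to0$ in $W^{1,q}$. The gradient of the sum in \eqref{vw} equals
\[
\sum_i\rho^i_w*(\varphi_iDEu)+\sum_i\rho^i_w*(Eu\otimes\nabla\varphi_i),
\]
and the second term tends to zero in $L^1$. Thus $\cJ_\ell(v_w)\le\sum_i\int\varphi_i\,d|(Eu,\ell DEu)|+o(1)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_rate}.}
The sets $P_j:=P\cap\{\|p\|_2\le j\}$ are closed, convex and bounded in a Hilbert space. For such sets sup and inf can be interchanged \cite[Theorem 2.1]{SHRR}. Hence, for $\lambda>\lambda^*_\ell$, there are $v_j\in Y$ with $L(v_j)=1$ and
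\[
\int_\Omega\sqrt{|\eps(v_j)^D|^2+\ell^2|\nabla\eps(v_j)^D|^2}\,dx+j\|\dv v_j\|_2<\lambda.
\]
Extend $v_j$ by zero. By the Sobolev and Korn inequalities, $(v_j)$ is bounded in $W^{1,d/(d-1)}$. A weak limit point $u$ belongs to $\cU$ and satisfies $L(u)=1$ and $\cJ_\ell(u)\le\lambda$. Lemma \ref{lem_density} gives $\zeta_\ell^*\le\lambda$. Therefore $\lambda_\ell^*=\zeta_\ell^*$, and clearly $\zeta_\ell^*\ge\zeta_0^*$.

(i) Let $u\in\cM$, $1<q<d/(d-1)$ and $\alpha:=1-d+d/q$. Since $\Delta u=2\dv Eu$, the field $u$ is the convolution of $2Eu$ with $\nabla\Gamma$, where $\Gamma$ is the fundamental solution of the Laplacian. For such $q$ the norm $\|\nabla\Gamma(\cdot+h)-\nabla\Gamma\|_q$ is finite, and it equals $C|h|^\alpha$ by scaling. Thus $\|u(\cdot+h)-u\|_q\le C|h|^\alpha$. Using $\sum_i\nabla\varphi_i=0$ and $\int\nabla\rho^i=0$, we obtain
\[
\|R_w\|_q+w\|\nabla R_w\|_q+\|v_w-u\|_q\le Cw^\alpha.
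\]
For $\ell\le w$, \eqref{kernel} and \eqref{vw} now give
\[
\cJ_\ell(v_w)\le\lambda_0^*+C\ell^2/w^2+Cw^\alpha,\qquad L(v_w)\ge1-Cw^\alpha.
\]
Take $w=\ell^{2/3}$, and note that $\alpha\to1$ as $q\to1$.

(ii) Let the ball be centred at the origin and contain $\mathrm{supp}\,\rho$. Then $v:=\rho_w*[u(\cdot/(1-w))]$ belongs to $\cV$ and $L(v)\ge1-Cw$. By \eqref{kernel}, $\cJ_\ell(v)\le\lambda_0^*+C\ell^2/w^2$. Take $w=\ell^{2/3}$ again.

(iii) Fix a smooth function $\vartheta$ with $\vartheta'>0$, $\vartheta(1)=0$ and $\vartheta(t)=t$ for $t\ge2$. Moving points along the normals by $n\mapsto w\vartheta(n/w)$ defines a diffeomorphism $\Phi$ of $\{n>w\}$ onto $\Omega$. It is the identity for $n\ge2w$, and $|\nabla\Phi|+|(\nabla\Phi)^{-1}|+w|\nabla^2\Phi|\le C$. For $v\in\cV$ put $\tilde v:=\Phi^\sharp v$, extended by zero. Integration along the normals and the pointwise bound $|\nabla^2v|\le3|\nabla\eps(v)|$ give
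\[
\int_{n<2w}(|\nabla\tilde v|+|\tilde v-v|)\,dx\le C\int_{n<2w}\Big(|\nabla v|+\frac{|v|}w\Big)dx\le Cw\int_{n<2w}|\nabla\eps(v)|\,dx.
\]
Hence, if $w$ is a sufficiently small fixed multiple of $\ell$,
\[
\cJ_0(\tilde v)-\lambda L(\tilde v)\le\cJ_\ell(v)-\lambda L(v)\qquad\forall\lambda\in[0,2\lambda_0^*].
\]
With $t:=1+w/\sup_\Omega|x|$ we have $\tilde v(\cdot/t)\in\cV$. The inequality $\cE(\tilde v(\cdot/t))\ge0$ says that the left-hand side is nonnegative for $\lambda=t^{1+k}\lambda_0^*$. Thus $\lambda^*_\ell\ge t^{1+k}\lambda_0^*$ for small $\ell$. \qed

\section{A kinematic majorant of the size effect}
\label{sec_major}

From now on $\delta:=\ell^{2/3}$, so that $\ell^2/\delta^2=\delta$. We prove Theorem \ref{thm_major} by averaging slightly displaced copies of $u$. The average is exactly divergence-free, so no correction by $\cB$ is needed.

\medskip\noindent{\it Step 1: displaced mechanisms.} Choose $c_0\in C_c^\infty(\R^d;\R^d)$ with $c_0=\nu/\theta$ on $\partial\Omega$. Put $Z_0:=Z$ and, for $j=1,\dots,d$, put $c_j:=\mathbf e_j$ and $Z_j:=\mathbf e_j-(c_0\cdot\mathbf e_j)Z$. Then
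\begin{equation}
\sum_{j=0}^dZ_j\otimes c_j=I\ \mbox{ in }\R^d,\qquad Z_j\cdot\nu=0\ \mbox{ on }\partial\Omega\ \mbox{ for }j\ge1.
\label{frame}
\end{equation}
For small $h=(h_0,\dots,h_d)$ let $\Phi_h:=\id+\sum_jh_jZ_j$, $\Psi_h:=\Phi_h^{-1}$ and $u_h:=\Phi_h^\sharp u$. With $\mu:=|Du|+|u|\,dx$, the chain rule gives
\[
\int\psi\,dEu_h=\int\psi(\Psi_h(x))\,G(h,x)\,d\mu(x)\qquad\forall\psi\in C_c^\infty(\R^d).
\]
Here $G$ is smooth in $h$, it is bounded uniformly in $x$ together with each of its $h$-derivatives, and $G(0,\cdot)\mu=Eu$.

Let $N:=\{x\ |\ G(0,x)=0\}$. The density of the singular part of $Du$ has rank one \cite{Al93}, so its symmetric part does not vanish. Hence the restriction of $\mu$ to $N$ is absolutely continuous. Extend $F$ to $W^{1,q}(\R^d)$ and set
\[
\mathcal G(h):=\int_{\R^d\setminus N}|G(h,x)|\,d\mu-\lambda_0^*\int(F\circ\Psi_h)\cdot(\nabla\Psi_h\,u)\,dx.
\]
Then $\mathcal G(0)=0$, and $\mathcal G$ is differentiable at $0$. For the first term this follows by dominated convergence, and for the second from the differentiability of $h\mapsto F\circ\Psi_h$ in $L^q$.

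Near $\partial\Omega$, \eqref{frame} gives $n\circ\Psi_h=n+h_0\theta+O(|h||n|+|h|^2)$. Thus $u_h\in\cU$ for small $h$ in any cone $\{h_0\ge c|h|\}$ with $c>0$. For these $h$ we have $\cE(u_h)=\mathcal G(h)+\int_N|G(h,x)|\,d\mu$. In particular, $\cE'(u;Z)$ exists and
\begin{equation}
\cE'(u;Z)=\partial_{h_0}\mathcal G(0)+\int_N|\partial_{h_0}G(0,x)|\,d\mu.
\label{Eprime}
\end{equation}

\noindent{\it Step 2: averaging.} Let $\chi\in C_c^\infty((0,\infty)\times\R^d)$ be even in $z'=(z_1,\dots,z_d)$, and let $\rho=\chi^2$ have integral one. Put
\[
\bar z:=\int z_0\rho\,dz,\qquad v:=\int\rho(z)\,u_{\delta z}\,dz\in\cU.
\]
We split $Ev=E^1+E^2$, where $E^1$ is the contribution of $x\notin N$ and $E^2$ that of $x\in N$.

Since $\partial_{h_j}\Psi_h=-((\nabla\Phi_h)^{-1}Z_j)\circ\Psi_h$, \eqref{frame} implies
\[
(\nabla\psi)\circ\Psi_h=-\sum_j\tilde c_j\,\partial_{h_j}(\psi\circ\Psi_h),\qquad \tilde c_j:=((\nabla\Phi_h)^\top c_j)\circ\Psi_h=c_j+O(|h|).
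\]
Write $\partial:=\sum_jc_j(x)\,\partial_{z_j}$. Integration by parts in $z$ shows that $DE^i$ is a measure and
\begin{equation}
\int\psi\,dDE^i=\iint\psi(\Psi_{\delta z}(x))\big[-\delta^{-1}G(\delta z,x)\otimes\partial\rho+O(1)\big]\,dz\,d\mu(x).
\label{DE}
\end{equation}
Here $z$ ranges over $\mathrm{supp}\,\rho$, and $x$ over the set that defines $E^i$. From \eqref{DE} and \eqref{fisher},
\[
|(E^1,\ell DE^1)|(\R^d)\le\int_{\R^d\setminus N}\int|G(\delta z,x)|\,(\rho+2\delta|\partial\chi|^2)\,dz\,d\mu+O(\ell).
\]

On $N$ we have $G(\delta z,x)=\delta\sum_jz_j\partial_{h_j}G(0,x)+O(\delta^2)$. Hence $\ell|DE^2|(\R^d)=O(\ell)$. Moreover, $\mu$ has an integrable density on $N$, and composition with $\Phi_h$ tends to the identity strongly on $L^1$. Since $\int z'\rho\,dz=0$, the density of $E^2/\delta$ converges in $L^1$ to that of $\bar z\,1_N\,\partial_{h_0}G(0,\cdot)\mu$.

Finally, $\int\rho\,\mathcal G(\delta z)\,dz=\delta\bar z\,\partial_{h_0}\mathcal G(0)+o(\delta)$ and $\ell=o(\delta)$. Adding these estimates and using \eqref{Eprime}, we find
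\begin{equation}
\cJ_\ell(v)-\lambda_0^*L(v)\le\delta\Big(\bar z\,\cE'(u;Z)+2\iint|\partial\chi|^2\,dz\,d|Eu|\Big)+o(\delta).
\label{avg}
\end{equation}
By Lemma \ref{lem_density} the left-hand side is at least $(\lambda_\ell^*-\lambda_0^*)L(v)$, and $L(v)\to1$.

\medskip\noindent{\it Step 3: choice of the kernel.} Take $\chi(z)=\phi(z_0)R^{-d/2}\eta(z'/R)$, where $\int\phi^2=\int\eta^2=1$. As $R\to\infty$,
\[
\int|\partial\chi|^2dz\to|c_0(x)|^2\int\phi'^2\,dt\quad\mbox{uniformly in }x.
\]
Next, shrink the support of $c_0$ to $\partial\Omega$ while keeping $c_0$ bounded. Then \eqref{avg} yields
\begin{equation}
\limsup_{\ell\to0}\frac{\lambda_\ell^*-\lambda_0^*}{\delta}\le\cE'(u;Z)\int_0^\infty t\phi^2dt+2\int_{\partial\Omega}\theta^{-2}m_u\,dS\int_0^\infty\phi'^2dt.
\label{avg2}
\end{equation}
The Dirichlet ground state of $-2\,d^2/dt^2+t$ on $(0,\infty)$ is $\mathrm{Ai}(2^{-1/3}(t-\kappa))$, with the eigenvalue $\kappa$. Therefore
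\[
\kappa=\inf\Big\{\int_0^\infty(2\phi'^2+t\phi^2)\,dt\ \Big|\ \phi\in C_c^\infty(0,\infty),\ \int_0^\infty\phi^2dt=1\Big\}.
\]
After rescaling $t$, we see that the infimum of the right-hand side of \eqref{avg2} over $\phi$ is the right-hand side of \eqref{major}. \qed

\section{A static minorant of the size effect}
\label{sec_minor}

\begin{lemma}\label{lem_riccati}
For every $\bar\kappa\in(0,\kappa)$ there are $t_0\ge\bar\kappa$ and $\xi\in C^1[0,t_0]$ such that
\[
\xi'+\xi^2/2=t-\bar\kappa\ \mbox{ on }[0,t_0],\qquad \xi(t_0)=0.
\]
\end{lemma}

\begin{proof}
The function $\phi(t):=(\mathrm{Ai}+\eta\,\mathrm{Bi})(2^{-1/3}(t-\bar\kappa))$ solves $2\phi''=(t-\bar\kappa)\phi$. For small $\eta>0$ it is positive on $[0,\infty)$, satisfies $\phi'(\bar\kappa)<0$, and tends to $+\infty$. Hence $\phi'(t_0)=0$ for some $t_0>\bar\kappa$. Take $\xi=2\phi'/\phi$.
\end{proof}

Fix a sequence $\ell\to0$ that realizes the lower limit in \eqref{minor}. Choose $v_\ell\in\cV$ with $L(v_\ell)=1$ and $\cJ_\ell(v_\ell)\le\lambda^*_\ell+\ell$, and write $e_\ell:=|\eps(v_\ell)|$. By Theorem \ref{thm_rate}, $\cJ_0(v_\ell)\to\lambda_0^*$. After passing to a subsequence,
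\begin{equation}
v_\ell\to u\in\cM\ \mbox{ in }L^1,\qquad e_\ell\,dx\stackrel*\rightharpoonup|Eu|\ \mbox{ on }\R^d.
\label{strict}
\end{equation}
The next lemma reduces the minorant to an inequality without gradient terms.

\begin{lemma}\label{lem_minor}
Let $0\le g\in C(\partial\Omega)$. Suppose that for every fixed $M>0$, with $h:=M\delta$,
\begin{equation}
\cE(v_\ell)+\int_\Omega g\,(h-n)_+\,e_\ell\,dx\ge h\int_{\partial\Omega}g\,m_u\,dS+o(\delta).
\label{coercive}
\end{equation}
Then $\liminf_{\ell\to0}(\lambda_\ell^*-\lambda_0^*)/\delta\ge\kappa\int_{\partial\Omega}g^{2/3}m_u\,dS$.
\end{lemma}

\begin{proof}
Take $\bar\kappa$, $t_0$, $\xi$ from Lemma \ref{lem_riccati}, fix $g_0>0$, and put $M:=t_0g_0^{-1/3}$. The set $U:=\{g\ge g_0,\ 0<g^{1/3}n<t_0\delta\}$ lies in the layer $\{n<h\}$. Define
\[
b:=\delta^{1/2}g^{1/3}\xi(g^{1/3}n/\delta)\ \mbox{ in }U,\qquad b:=0\ \mbox{ elsewhere}.
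\]
This function is Lipschitz continuous along each normal, and $|b|\le1$ for small $\delta$. Since $|\partial_ne_\ell|\le|\nabla\eps(v_\ell)|$, the Cauchy--Schwarz inequality gives
\begin{equation}
\sqrt{e_\ell^2+\ell^2|\nabla\eps(v_\ell)|^2}\ge\sqrt{1-b^2}\,e_\ell+\ell b\,\partial_ne_\ell.
\label{CS}
\end{equation}
We integrate the last term by parts along the normals. There is no boundary term, because $e_\ell$ vanishes near $\partial\Omega$. The derivative of the volume element contributes $O(\ell|b|)=O(\delta^2)$. In $U$ we have $-b^2/2-\ell\,\partial_nb=\bar\kappa\delta g^{2/3}-gn$. Hence
\begin{equation}
\cJ_\ell(v_\ell)-\cJ_0(v_\ell)\ge\int_U(\bar\kappa\delta g^{2/3}-gn)\,e_\ell\,dx-C\delta^2.
\label{gain}
\end{equation}

The function $W:=Mg-\bar\kappa g^{2/3}+\bar\kappa g_0^{2/3}$ is continuous and nonnegative. In the layer $\{0<n<h\}$,
\[
g(h-n)-1_U\,(\bar\kappa\delta g^{2/3}-gn)\le\delta W.
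\]
This is immediate in $U$ and where $g<g_0$. At the remaining points it follows from $gn\ge t_0\delta g^{2/3}\ge\bar\kappa\delta g^{2/3}$. Adding \eqref{coercive} and \eqref{gain}, we obtain
\[
\frac{\lambda_\ell^*-\lambda_0^*}{\delta}\ge M\int_{\partial\Omega}g\,m_u\,dS-\int_{n<h}We_\ell\,dx+o(1).
\]
By \eqref{strict}, the upper limit of the last integral is at most $\int_{\partial\Omega}Wm_u\,dS$. The lower limit of the left-hand side is thus at least $\bar\kappa\int_{\partial\Omega}(g^{2/3}-g_0^{2/3})m_u\,dS$. Let $g_0\to0$ and then $\bar\kappa\to\kappa$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_minor}.}
Given $\eta>0$, choose $n_0\in(0,\eta)$ such that $|(\sigma-T)^D|\le1-(g-\eta)n$ for $n<n_0$. We have $\cE(v_\ell)=\int_\Omega(e_\ell-\sigma:\eps(v_\ell))\,dx$, and the integrand is nonnegative. Multiply it by $\min\{1,h/n\}$ and integrate over $\{n<n_0\}$ only. Since $T\nabla n=0$, integration by parts gives
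\[
\cE(v_\ell)\ge\int_{n<n_0}(g-\eta)\min\{n,h\}\,e_\ell\,dx+\int_{n<n_0}\min\{1,h/n\}\dv T\cdot v_\ell\,dx.
\]
By the trace inequality in $BD$ \cite{T85}, $\int_{n=t}|v_\ell|\,dS\le C$ uniformly for small $t$. The last integral is therefore bounded in absolute value by $Ch\,n_0^\alpha$. So the left-hand side of \eqref{coercive} is at least
\[
h\Big(\int_{n<n_0}g\,e_\ell\,dx-C\eta-C\eta^\alpha\Big).
\]
Since $\eta$ is arbitrary, \eqref{strict} implies \eqref{coercive}, and Lemma \ref{lem_minor} applies. \qed

\section{The proof of Theorem \ref{thm_torsion}}
\label{sec_torsion}

A limit stress with the regularity required in Theorem \ref{thm_minor} is not at our disposal, so we shall verify \eqref{coercive} directly.

Let $K:=r\mathbf e_\varphi$. If $\omega$ is axisymmetric, then $\dv(\omega K)=0$ and $|\eps(\omega K)|=r|\nabla\omega|/\sqrt2$. We regard axisymmetric functions on $\R^2\times\R^{d-2}$ also as functions on $\R^3\times\R^{d-2}=\R^{d+1}$, with $r$ the length of the first component. The corresponding sets are marked by a hat. This lifting preserves smoothness and the distance to the boundary, and it multiplies volume and surface elements by $2r$. The sum of the principal curvatures of $\partial\hat\Omega$ is $\hat H=H+\nu_r/r$. With $\Lambda:=\sqrt2\,\lambda_0^*f$, extended to a Lipschitz function on $\R^{d+1}$, we have $g=(\Lambda-\hat H)_+\in C(\partial\Omega)$ and
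\begin{equation}
2\sqrt2\,\cE(\omega K)=\cF(\omega):=|D\omega|(\R^{d+1})-\int_{\R^{d+1}}\Lambda\omega\,dx.
\label{lift}
\end{equation}

Let $BV_0$ be the set of all functions in $BV(\R^{d+1})$ that vanish outside $\hat\Omega$. Averaging over rotations and \eqref{lift} show that $\cF\ge0$ on $C_c^\infty(\hat\Omega)$. By strict approximation, $\cF\ge0$ on $BV_0$. For a smooth compactly supported vector field $Z$, a change of variables gives
\begin{equation}
\cF(\omega\circ(\id+tZ))=\cF(\omega)+tV_Z(\omega)+O(t^2)\,|D\omega|(\R^{d+1}),
\label{variation}
\end{equation}
where, with $\nu_\omega:=dD\omega/d|D\omega|$,
\[
V_Z(\omega):=-\int(\dv Z-\nu_\omega\cdot\nabla Z\,\nu_\omega+\Lambda Z\cdot\nu_\omega)\,d|D\omega|.
\]
By Reshetnyak's theorem \cite[Theorem 2.39]{AFP}, $V_Z$ is continuous under strict convergence, that is, $L^1$-convergence together with convergence of the total variations. The next lemma rests on arguments familiar from the theory of Cheeger sets, cf.\ \cite{CCN10}.

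\begin{lemma}\label{lem_hadamard}
Let $\omega\in BV_0$ and $\cF(\omega)=0$. Then $\omega\ge0$. For a.e.\ $t>0$ the set $\{\omega>t\}$ is equivalent to an open set with $C^1$ boundary, and $\cF(1_{\{\omega>t\}})=0$. Moreover,
\begin{equation}
V_Z(\omega)=\int_{\partial\hat\Omega}g\,\omega\,Z\cdot\nu\,dS.
\label{hadamard}
\end{equation}
\end{lemma}

\begin{proof}
We have $\cF(\omega)=\cF(\omega_+)+|D\omega_-|(\R^{d+1})+\int\Lambda\omega_-$, so $\omega_-=0$. By the coarea formula it suffices to consider $\omega=1_B$.

Let $B'$ be a bounded set of finite perimeter. Apply the divergence theorem on $B'\setminus\hat\Omega$ to a smooth extension of $\nu$ of length at most one. This gives $\mathrm{Per}(B'\cap\hat\Omega)\le\mathrm{Per}(B')+C|B'\setminus\hat\Omega|$. Since $\cF(1_B)=0\le\cF(1_{B'\cap\hat\Omega})$, we obtain
\[
\mathrm{Per}(B)\le\mathrm{Per}(B')+C|B\triangle B'|.
\]
In dimensions below eight, a set with this property has a $C^{1,\alpha}$ boundary \cite[Theorems 21.8 and 28.1]{Ma12}. The same inequality bounds its distributional mean curvature $H_B$. By difference quotients, $\partial B$ is then locally the graph of a $W^{2,2}$ function, and
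\[
V_Z(1_B)=\int_{\partial B}(\Lambda-H_B)\,Z\cdot\nu_B\,dS.
\]
Fields supported in $\hat\Omega$ give $H_B=\Lambda$ on $\partial B\cap\hat\Omega$. The derivatives of two $W^{2,2}$ functions agree a.e.\ where the functions agree. Hence $\nu_B=\nu$ and $H_B=\hat H$ a.e.\ on $\partial B\cap\partial\hat\Omega$. Finally, \eqref{variation} implies $V_Z(1_B)\ge0$ whenever $Z\cdot\nu>0$ on $\partial\hat\Omega$. Thus $\Lambda-\hat H=g$ a.e.\ on this contact set.
\end{proof}

\noindent{\it The upper bound.} Let $A\in\mathcal C$, and let $\omega$ be the multiple of $1_A$ for which $u:=\omega K$ satisfies $L(u)=1$. Then $u\in\cM\cap BV\cap L^\infty$, and $F\in W^{1,1}$.

Let $\theta>0$ be smooth and axisymmetric on $\partial\Omega$. Solve $\Delta\psi=c$ in $\Omega$, $\partial_\nu\psi=\theta$ on $\partial\Omega$, with the appropriate constant $c$. Extend $\psi$ to a smooth axisymmetric function with compact support, and put $Z:=\nabla\psi$. The map $\Phi_t:=\id+tZ$ commutes with the rotations, so $\nabla\Phi_t\,K=K\circ\Phi_t$. Therefore
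\[
\Phi_t^\sharp u=\det(\nabla\Phi_t)\,(\omega\circ\Phi_t)K,\qquad \det\nabla\Phi_t=1+ct+O(t^2)\ \mbox{ in }C^1(\overline\Omega).
\]
Now \eqref{lift}--\eqref{hadamard}, applied to the gradient of the lifted $\psi$, give $\cE'(u;Z)=\int_{\partial\Omega}\theta g\,m_u\,dS$. In \eqref{major} let $\theta$ tend uniformly to $(g+\eta)^{-1/3}$, and then let $\eta\searrow0$. We obtain
\[
\limsup_{\ell\to0}\frac{\lambda_\ell^*-\lambda_0^*}{\delta}\le\kappa\int_{\partial\Omega}g^{2/3}m_u\,dS=\kappa\lambda_0^*\,\frac{\int_{\partial A\cap\partial\Omega}g^{2/3}r\,dS}{\int_{\partial A}r\,dS}.
\]

\noindent{\it The lower bound.} The maps $v\mapsto(\det O)\,O^\top v(O\,\cdot)$, where $O$ is an orthogonal transformation of the $(x_1,x_2)$-plane, preserve $\cV$, $L$ and the convex functional $\cJ_\ell$. By averaging over them, the fields of Section \ref{sec_minor} can be taken in the form $v_\ell=\omega_\ell K$ with smooth axisymmetric $\omega_\ell$. The lifted functions are bounded in $BV_0$ and $\cF(\omega_\ell)\to0$. Hence $\omega_\ell\to\omega$ in $L^1(\R^{d+1})$, where $u=\omega K$ and $\cF(\omega)=0$. In particular, $\omega\ge0$.

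Let $h=M\delta$ and $\tilde\omega_\ell:=|\omega_\ell|\,1_{\{n>h\}}$. The volume element near $\partial\hat\Omega$ is $j\,dn\,dS$, where $j$ is smooth and $j=1-\hat Hn+O(n^2)$. On each normal put
\[
b(n):=\frac1{j(n)}\Big(j(h)+\int_n^h\Lambda j\,dn'\Big)=1+(\Lambda-\hat H)(h-n)+O(h^2),\qquad0<n<h,
\]
with $\Lambda-\hat H$ evaluated on the wall. Since $(bj)'=-\Lambda j$ and $b(h)=1$, integration by parts yields
\[
\cF(|\omega_\ell|)-\cF(\tilde\omega_\ell)=\int_{n<h}\big(|\nabla\omega_\ell|-b\,\partial_n|\omega_\ell|\big)\,dx.
\]
Also $b>0$ and $\cF(|\omega_\ell|)\le\cF(\omega_\ell)$. Hence
\begin{equation}
\cF(\tilde\omega_\ell)\le\cF(\omega_\ell)+\int_{\hat\Omega}g\,(h-n)_+|\nabla\omega_\ell|\,dx+Ch^2.
\label{compress}
\end{equation}
It follows that $\cF(\tilde\omega_\ell)\to0$, so $\tilde\omega_\ell\to\omega$ strictly.

Choose $Z=-\nabla n$ near $\partial\hat\Omega$. Then $\tilde\omega_\ell\circ(\id-hZ)\in BV_0$, so $\cF$ is nonnegative at this function. From \eqref{variation} and \eqref{hadamard},
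\[
\cF(\tilde\omega_\ell)\ge hV_Z(\tilde\omega_\ell)-Ch^2=h\int_{\partial\hat\Omega}g\,\omega\,dS+o(h).
\]
Combining this with \eqref{compress} and dividing by $2\sqrt2$, we arrive at \eqref{coercive}.

By Lemma \ref{lem_hadamard}, almost every superlevel set of $\omega$ with positive measure is the lift of a member of $\mathcal C$. Thus $\mathcal C\neq\emptyset$, and the coarea formula gives $\int_{\partial\Omega}g^{2/3}m_u\,dS\ge Q\,\cJ_0(u)=Q\lambda_0^*$. Lemma \ref{lem_minor} completes the proof of \eqref{law}.

\medskip\noindent{\it Positivity of $Q$.} Let $f$ be homogeneous of degree $k$, let $A\in\mathcal C$, and take $Z(x)=x$ near the closure of $\hat\Omega$. By scaling,
\[
V_Z(1_{\hat A})=-d\,\mathrm{Per}(\hat A)+(d+1+k)\int_{\hat A}\Lambda\,dx=(1+k)\,\mathrm{Per}(\hat A).
\]
Since $g$ and $x$ are bounded, \eqref{hadamard} gives $\mathrm{Per}(\hat A)\le C\int_{\partial\hat A\cap\partial\hat\Omega}g^{2/3}dS$, with $C$ independent of $A$. \qed

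\section{Generalization to other yield functions}
\label{sec_general}

Let $1\le s<\infty$ and $1/s+1/s'=1$. As in \cite{RS20,SHRR}, replace the constraint in $P$ by $|\pi|^{s'}+(|\Pi|/\ell)^{s'}\le1$, or by $\max\{|\pi|,|\Pi|/\ell\}\le1$ if $s=1$. The integrand in \eqref{zeta} becomes $(|\eps(v)|^s+\ell^s|\nabla\eps(v)|^s)^{1/s}$. Put $\beta_s:=s/(s+1)$ and
\[
\kappa_s:=\inf\Big\{\int_0^\infty(s^{s-1}|\phi'|^s+t\phi^s)\,dt\ \Big|\ 0\le\phi\in C_c^\infty(0,\infty),\ \int_0^\infty\phi^s\,dt=1\Big\}.
\]

\begin{theorem}\label{thm_s}
Theorems \ref{thm_rate}--\ref{thm_torsion} remain valid with $2/3$, $1/3$, $\theta^{-2}$ and $\kappa$ replaced by $\beta_s$, $1-\beta_s$, $\theta^{-s}$ and $\kappa_s$, respectively. Moreover, $\kappa_1=2$.
\end{theorem}

\begin{proof}
Set $\delta:=\ell^{\beta_s}$, so that $(\ell/\delta)^s=\delta$ and $\ell=o(\delta)$. Apart from its being a norm, the form of the integrand was used only in \eqref{fisher} and \eqref{CS}.

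For the upper bounds we take $\rho=\chi^s$ with $\chi\ge0$ normalized in $L^s$, and replace \eqref{fisher} by
\[
(\rho^s+\delta|\partial\rho|^s)^{1/s}\le\rho+\delta s^{s-1}|\partial\chi|^s.
\]
In Section \ref{sec_torsion} we let $\theta$ tend to $(g+\eta)^{\beta_s-1}$.

For the lower bounds let first $s>1$. H\"older's inequality gives \eqref{CS} with $(1-|b|^{s'})^{1/s'}$ in place of $\sqrt{1-b^2}$. Let $\bar\kappa$ be the minimum of
\[
\int_0^{t_0}(s^{s-1}|\phi'|^s+t|\phi|^s)\,dt+t_0|\phi(0)|^s
\]
over $\phi\in W^{1,s}(0,t_0)$ with $\|\phi\|_s=1$, and let $\phi\ge0$ be a minimizer. As $t_0\to\infty$, the minimizers are bounded in $W^{1,s}$, they have bounded moments $\int t\phi^s$, and $\phi(0)\to0$. By compactness $\bar\kappa\to\kappa_s$, and in particular $\bar\kappa\le t_0$ for large $t_0$.

The minimizer solves $s^{s-1}(|\phi'|^{s-2}\phi')'=(t-\bar\kappa)\phi^{s-1}$ with the natural boundary conditions. At a zero in $[0,t_0]$ we would also have $\phi'=0$, and Gronwall's inequality for $\phi^s+|\phi'|^s$ would give $\phi\equiv0$. So $\phi>0$, and $\xi:=s^{s-1}|\phi'|^{s-2}\phi'/\phi^{s-1}$ satisfies
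\[
\xi'+|\xi|^{s'}/s'=t-\bar\kappa,\qquad\xi(t_0)=0.
\]
This replaces Lemma \ref{lem_riccati}.

If $s=1$, then \eqref{CS} holds with $1$ in place of $\sqrt{1-b^2}$ whenever $|b|\le1$. Take $\bar\kappa=2$, $t_0=2+\sqrt2$ and $\xi=(t-2)^2/2-1$. Then $|\xi|\le1$, $\xi'=t-2$ and $\xi(t_0)=0$. Integrating $|\phi'|\ge\xi\phi'$ over $(0,t_0)$ shows that $\kappa_1\ge2$. Smoothing $\frac121_{(0,2)}$ shows that $\kappa_1\le2$.

In both cases, use in the proof of Lemma \ref{lem_minor}
\[
M:=t_0g_0^{\beta_s-1},\qquad U:=\{g\ge g_0,\ 0<g^{1-\beta_s}n<t_0\delta\},\qquad b:=(\delta g^{\beta_s})^{1/s'}\xi(g^{1-\beta_s}n/\delta).
\]
Then \eqref{gain} holds with $g^{\beta_s}$ in place of $g^{2/3}$, and the remaining steps are unchanged.
\end{proof}

For $s=1$ the size effect is thus of order $\sqrt\ell$, the same power as in the Hall--Petch relation.

\section{Examples}
\label{sec_examples}

\subsection{A twisted ball}

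Let $\Omega\subset\R^3$ be the ball of radius $R$ centred at the origin, and let $F=\mathbf e_\varphi$. Then $\hat\Omega$ is a ball in $\R^4$. The isoperimetric inequality gives $\sqrt2\,\lambda_0^*=4/R$ and $\mathcal C=\{\Omega\}$. Hence $g=1/R$ and
\[
\lambda_\ell^*=\frac{2\sqrt2}{R}\Big(1+2^{1/3}|z_1|\,(\ell/R)^{2/3}+o(\ell^{2/3})\Big).
\]
For $s=1$ the bracket becomes $1+2\sqrt{\ell/R}+o(\sqrt\ell)$.

\subsection{A disc under a load without symmetry}

The bounds \eqref{major} and \eqref{minor} can also coincide when no scalar reduction is available. Let $\Omega$ be the unit disc, $F\in W^{1,q}(\Omega;\R^2)$ with $2<q<\infty$, and $\varpi:=\curl F$. Set
\[
\mathcal T:=\frac12\int_\Omega\varpi\,(1-|x|^2)\,dx,\qquad a_0:=\frac1{\mathcal T}\int_\Omega\varpi\,|x|^2dx,\qquad a_1:=\frac1{\mathcal T}\int_\Omega\varpi\,x\,dx.
\]

\begin{theorem}
If $\|\varpi-2\|_q$ is sufficiently small, then $\lambda_0^*=\sqrt2\,\pi/\mathcal T$, and \eqref{law} holds with
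\[
Q=\min_{b\in\R^2,\ |b|<1}\frac{(a_0+a_1\cdot b)^{2/3}}{(1-|b|^2)^{1/2}}.
\]
\end{theorem}

\begin{proof}
Let $\lambda:=\sqrt2\,\pi/\mathcal T$, and let $\langle\cdot\rangle$ denote the mean over $\partial\Omega$. For $|b|<1$ put $\theta_b:=1+b\cdot\nu$. Then $\langle\theta_b^{-2}\rangle=(1-|b|^2)^{-3/2}$, so $Q^3$ is the minimum of $(a_0+a_1\cdot b)^2\langle\theta_b^{-2}\rangle$. Let $b_*$ be a minimizer and set
\[
g:=(a_0+a_1\cdot b_*)\,\theta_{b_*}^{-3}/\langle\theta_{b_*}^{-2}\rangle.
\]
Stationarity at $b_*$ means $\langle g\nu\rangle=a_1$. Together with $\langle g\theta_{b_*}\rangle=a_0+a_1\cdot b_*$, this gives
\begin{equation}
\langle g\theta_b\rangle=a_0+a_1\cdot b\quad\forall b,\qquad\langle g^{2/3}\rangle=Q.
\label{moments}
\end{equation}
As $\varpi\to2$ in $L^q$, we have $a_0\to2$, $a_1\to0$, $b_*\to0$, and $g\to2$ in $C^\infty$.

Take any $|b|<1$ and $Z=x+b$ near $\overline\Omega$. For small $t\ge0$, the field $u_t:=(\id+tZ)^\sharp(1_\Omega K)$ is a rigid rotation of a disc. The boundary of this disc lies at the depth $t\theta_b+O(t^2)$, and its normal is $\mathbf e_r+O(t)$. The stream function of $u_t$ is $\psi_t=\frac12(1-|x+tZ|^2)_+$. Hence
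\begin{equation}
\cJ_0(u_t)=\sqrt2\,\pi,\qquad\lambda L(u_t)=\lambda\int_\Omega\varpi\psi_t\,dx=\sqrt2\,\pi\big(1-t(a_0+a_1\cdot b)\big)+o(t).
\label{disc}
\end{equation}

We now construct a limit stress. Let $\eta(r)$ be smooth, equal to $0$ near $r=0$ and to $1$ near $r=1$. Put
\[
\sigma_1:=-\sqrt2\,r^2\big(1-\eta\,n\,(g-2)\big)\,\mathbf e_r\odot\mathbf e_\varphi,\qquad\varrho:=\lambda\varpi+\curl\dv\sigma_1.
\]
The field $\sigma_1$ is smooth and trace-free, and $|\sigma_1|=1-gn+O(n^2)$. For $\varpi=2$ we have $\dv\sigma_1=-2\sqrt2K$ and $\varrho=0$. So $\|\varrho\|_q\to0$ as $\varpi\to2$. Furthermore,
\[
\int\sigma_1:dEu_t=\sqrt2\,\pi\,(1-t\langle g\theta_b\rangle)+O(t^2).
\]
By \eqref{moments} and \eqref{disc}, $\int\varrho\psi_t\,dx=\lambda L(u_t)-\int\sigma_1:dEu_t=o(t)$ for every $|b|<1$. Therefore $\varrho$ is orthogonal to $1$, $x_1$, $x_2$ and $|x|^2$.

These relations allow us to apply $\cB$ three times. Let $S$ be the symmetric part of $\cB\cB\varrho$, with the outer $\cB$ acting on each component, and let $S':=S^D+\eps(\cB\tr S)^D$. Then $\dv\dv S'=\dv\dv S=\varrho$. If $J$ is the rotation by $\pi/2$, the field $\sigma_2:=-JS'\in W_0^{2,q}$ is symmetric and trace-free, and $\curl\dv\sigma_2=-\varrho$. Since $q>2$, we have $|\sigma_2|\le C\|\varrho\|_q\,n$ and $|\sigma_2|=o(n)$.

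Thus $\sigma:=\sigma_1+\sigma_2+pI$, with a suitable $p\in L^2$, balances $\lambda F$. For small $\|\varpi-2\|_q$ it satisfies
\[
|\sigma^D|\le1-n/2\ \mbox{ in }\Omega,\qquad|\sigma^D|=1-gn+o(n).
\]
Together with \eqref{disc} at $t=0$, this gives $\lambda_0^*=\lambda$. It also gives $\cE(v)\ge\frac12\int n|\eps(v)|\,dx$ on $\cV$. By Lemma \ref{lem_density}, every mechanism is then rigid in $\Omega$. As its trace is tangential, $\cM$ consists of the single field $u=1_\Omega K/\mathcal T$.

By \eqref{moments}, the right-hand side of \eqref{minor} equals $\kappa\lambda_0^*Q$. By \eqref{disc}, $\cE'(u;Z)=\lambda_0^*(a_0+a_1\cdot b)$. Hence the right-hand side of \eqref{major} has the same value for $b=b_*$.
\end{proof}

\section{Conclusion}

For clamped microhard bodies, the static and kinematic limit loads of dissipative strain-gradient plasticity coincide. They approach the classical limit load at every rate below $\ell^{2/3}$, and no larger exponent is valid in general. For twisted bodies of revolution, and for an open set of loads on a disc, the coefficient of $\ell^{2/3}$ is given by the first Airy zero and an integral over the slipping part of the wall. It can be evaluated from the classical solution alone.

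We have not proved that $(\lambda_\ell^*-\lambda_0^*)/\ell^{2/3}$ converges for every body and every load. Outside the cases above, Theorems \ref{thm_major} and \ref{thm_minor} require some regularity of the classical solution, and we do not know whether their bounds always meet. Traction and microfree boundary conditions have not been treated here.

\end{document}
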